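\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\newcommand{\step}[1]{\medskip\noindent\textbf{Proof of (\ref{#1}):}\ }
\newcommand{\sub}[1]{\smallskip\noindent\emph{#1.}\ }

\title{Testing additivity under random censorship with many covariates:\\ the curse of dimensionality saturates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many covariates a test of additivity can handle when the response is right censored. The alternatives are bounded, $k$ times differentiable regression functions with arbitrary bivariate interactions. No sparsity is assumed. For every dimension $d$ and every level of censoring, we determine the sample size needed to detect interactions of size $\eps$, up to a power of $\log(1/\eps)$. For $k\ge2$ and $d$ polynomial in the sample size $n$, the detection boundary has five regimes, two of which do not involve $d$. Up to logarithms, it stops deteriorating at $d=n^{6k/(10k+3)}$ and then remains equal to $n^{-2k/(10k+3)}$.

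\medskip\noindent\emph{Key words:} censored regression; additive model; curse of dimensionality; minimax testing; Littlewood's inequality.
\end{abstract}

\section{Introduction and motivations}

The additive model is a standard remedy for the curse of dimensionality, since an additive regression function can be estimated at a univariate rate \citep{Stone}. For a right censored response, \citet{DV} proposed to check this model with a quadratic statistic built on censoring-weighted residuals, the number $d$ of covariates being fixed. The model is most needed when $d$ is large, so it is natural to ask how the difficulty of checking it depends on $d$.

Even if only bivariate interactions are allowed, there are $d(d-1)/2$ of them to inspect. One might expect the required sample size to keep growing like a power of $d$, unless most of them are assumed to vanish. Under censoring, however, the usual targets are bounded: a survival probability, or a restricted mean. Accordingly, the hypotheses of \citet{DV} bound the transformed response and the pure partial derivatives of its regression function. We keep these two bounds, with constants free of $d$, and find the optimal sample size. Its polynomial growth in $d$ turns out to stop.

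For fixed $d$ and uncensored data, minimax tests of additivity were obtained by \citet{ADS}. For growing $d$, signal detection has been studied under an ellipsoid constraint on the components \citep{IS} and in sparse additive models \citep{GI,KG}. Estimation of interaction models was studied by \citet{BFM}. The idea that boundedness can replace sparsity comes from the analysis of polynomials on $\{-1,1\}^d$. It goes back to \citet{Lit}, and \citet{DFKO} showed that a bounded polynomial of low degree essentially depends on few coordinates. The results closest to ours are those of \citet{EI} and \citet{EIS}, who learn such polynomials from $O(\log d)$ noiseless examples. They give the right order in $d$ at fixed accuracy, but no optimal power of the accuracy. To our knowledge, the testing rates were not known, even without censoring. They cannot be reached by estimating the regression function (Remark \ref{rem_est}).

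Let $(Y,C,\X)$ take its values in $[0,\infty)^2\times[0,1]^d$. We observe independent copies of $(\X,Z,\delta)$, where $Z=\min(Y,C)$ and $\delta=\mathbb I_{\{Y\le C\}}$. The survival functions of $Y$, $C$ and $Z$ are $F$, $G$ and $H$, and $f$ is the density of $\X$. For a given measurable function $\psi$, set
\[
m_\psi(\x)=E(\psi(Y)\mid\X=\x).
\]
We write $\|\cdot\|$ for the $L^2$ norm with respect to Lebesgue measure, $|\cdot|$ for the Euclidean norm, and $\M_{add}$ for the space of square integrable sums of univariate functions. We test
\[
H_0:\ m_\psi\in\M_{add}\qquad\text{against}\qquad H_1(\eps):\ \inf_{g\in\M_{add}}\|m_\psi-g\|\ge\eps .
\]

Our test depends on an integer $K$ of order $\eps^{-2}$, on the number $h$ of assumption $(\mathbf A)$ below, and on two constants $A,B\ge1$. Cut a sample of size $4n$ into four equal parts, with empirical means $\PP_1,\dots,\PP_4$. The first part gives the Kaplan--Meier estimator $G_n$ of $G$, and hence the synthetic response of \citet{KSV},
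\[
Y^\star=\delta\psi(Z)/G_n(Z)\qquad(Y^\star=0\text{ if }G_n(Z)=0).
\]
The second part gives a minimizer $\widehat m$ of $\PP_2(Y^\star-g(\X))^2$ over a finite set $\mathcal N$ of additive functions $g$. Next, let $\mathcal V$ be a finite family of subspaces of $L^2$, of dimension at most $p$, and set $t=1+\log\#\mathcal V$. For $V\in\mathcal V$, with orthonormal basis $\phi=(\phi_1,\phi_2,\dots)$, define
\[
\xi=(Y^\star-\widehat m(\X))\,\phi(\X)\,\mathbb I_{\{|\phi(\X)|^2\le Kp\}},\qquad
\widehat\theta=\PP_3\xi,\qquad T_V=\langle\widehat\theta,\PP_4\xi\rangle .
\]
This is a projection analogue of the statistic of \citet{DV}, without its diagonal terms. We use at most four families $\mathcal V$, and reject $H_0$ if some $V$ in one of them satisfies
\begin{equation}\label{test}
T_V>B\Big(\frac1K+|\widehat\theta|\sqrt{\frac t{nh}}\Big),\qquad
\|\PP_3\xi\xi^\top\|_{op}\le\frac{An}{Kt},\qquad
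\PP_4\langle\widehat\theta,\xi\rangle^2\le\frac{A|\widehat\theta|^2}h .
\end{equation}
The last two conditions prevent a few large observations from causing a rejection. The families and the set $\mathcal N$ are constructed in Section 3.

\section{Hypotheses and Results}

Fix an integer $k\ge1$, a horizon $\tau>0$, and numbers $\gamma\in(0,1]$ and $\alpha\in(0,1/4]$. Let $\M_2$ be the set of $k$ times continuously differentiable functions $u$ on $[0,1]^d$ which are sums of functions of at most two coordinates and satisfy
\[
\|u\|_\infty\le1,\qquad\max_{1\le l\le d}\|\partial^ku/\partial x_l^k\|_\infty\le1 .
\]
Set $\M_1=\M_2\cap\M_{add}$. Given $h\in(0,1/2]$, we consider the following conditions.
\begin{itemize}
\item[$(C.1)$] $C$ is independent of $(\X,Y)$.
\item[$(C.2)$] The law of $C$ has no atom.
\item[$(C.3)$] $|\psi|\le1$, and $\psi(y_0)\ne0$ for some $y_0\in(0,\tau]$.
\item[$(C.4)$] $m_\psi\in\M_2$.
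\item[$(F.1)$] $\gamma\le f\le1/\gamma$ on $[0,1]^d$.
\item[$(\mathbf A)$] $\psi=0$ on $(\tau,\infty)$, and $H(\tau)\ge h$.
\end{itemize}
The choices $\psi(y)=\mathbb I_{\{y\le\tau\}}$ and $\psi(y)=(1-y/\tau)_+$ correspond to the survival probability and to the restricted mean. Neither $G$ nor $f$ is known, and $f$ need not be continuous.

\begin{remark}
Condition $(F.1)$ is strong when $d$ is large, but it cannot simply be dropped. Let $d\ge16$ be a power of two, and let $2\X-\mathbf 1$ be uniform on the rows $\mathbf z_1,\dots,\mathbf z_d$ of a Hadamard matrix. For any signs $\zeta_i$, the function $d^{-2}\sum_i\zeta_i\langle\mathbf z_i,2\x-\mathbf 1\rangle^2$ belongs to $\M_2$ and equals $\zeta_i$ at the $i$-th design point. With random signs, it cannot be told from noise until a design point is repeated, which takes about $\sqrt d$ observations.
\end{remark}

Let $n^\star(\eps)=n^\star(\eps,d,h)$ be the least sample size for which some test of $H_0$ against $H_1(\eps)$ has both error probabilities at most $\alpha$, uniformly over the laws satisfying these conditions. For $K\ge1$, set $W=\min\{d,\sqrt{K^3\log d}\}$ and
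\begin{gather*}
\Psi_0=d\,\{K\min(d,K)\}^{\frac1{2k}},\qquad
\Psi_1=K^{1+\frac3{2k}}\sqrt{\log d}+K^{1+\frac1k}\log d,\qquad
\Psi_2=K^{\frac3{2k}}W^{1-\frac1{2k}},\\
\Psi=\Psi(K,d)=\min\{\Psi_0,\ \Psi_1+\Psi_2\}.
\end{gather*}

\begin{theorem}\label{main}
Under $(\mathbf A)$, $(C.1$-$4)$ and $(F.1)$, there is a constant $c$, depending only on $k$, $\gamma$, $\alpha$ and $\psi$, such that for all $d\ge2$, $0<h\le1/2$ and $0<\eps\le1/c$,
\[
\Big(\log\frac1\eps\Big)^{-c}\,\frac{\Psi(\eps^{-2},d)}{h\eps^2}\ \le\ n^\star(\eps,d,h)\ \le\ \Big(\log\frac1\eps\Big)^{c}\,\frac{\Psi(\eps^{-2},d)}{h\eps^2}.
\]
The upper bound is attained by the test (\ref{test}). The lower bound holds even if $\X$ is uniform and $G$ is known.
\end{theorem}

Censoring thus acts through the effective sample size $\nu=nh$. Let $\rho=\inf\{\eps:n^\star(\eps)\le n\}$ denote the detection boundary.

\begin{corollary}\label{cor}
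Let $\nu\to\infty$ and $d=\lceil\nu^b\rceil$, with $b>0$ fixed. If $k\ge2$, then, up to a power of $\log\nu$,
\[
\rho=\begin{cases}
d^{1/2}\,\nu^{-k/(2k+1)}, & b\le\frac k{2k+1},\\[3pt]
(d/\nu)^{k/(2k+2)}, & \frac k{2k+1}\le b\le\frac{2k+1}{4k+3},\\[3pt]
\nu^{-k/(4k+3)}, & \frac{2k+1}{4k+3}\le b\le\frac{4k^2}{(2k-1)(4k+3)},\\[3pt]
(d^{2k-1}/\nu^{2k})^{1/(4k+6)}, & \frac{4k^2}{(2k-1)(4k+3)}\le b\le\frac{6k}{10k+3},\\[3pt]
\nu^{-2k/(10k+3)}, & b\ge\frac{6k}{10k+3}.
\end{cases}
\]
If $k=1$, the first two lines hold, and $\rho=\nu^{-1/7}$ in the same sense for all $b\ge3/7$.
\end{corollary}

Indeed, let $k\ge2$ and ignore logarithms. As $d$ passes through $K$, $K^{1+1/(2k)}$, $K^{2k/(2k-1)}$ and $K^{3/2}$, the quantity $\Psi$ equals successively
\[
d(dK)^{\frac1{2k}},\qquad dK^{\frac1k},\qquad K^{1+\frac3{2k}},\qquad K^{\frac3{2k}}d^{1-\frac1{2k}},\qquad K^{\frac32+\frac3{4k}} .
\]
For $k=1$, $\Psi_2$ never dominates $\Psi_1$. It remains to solve $\nu=K\Psi$ for $K=\rho^{-2}$.

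\begin{remark}
For $k=2$, the boundary is $\nu^{-4/23}$ for every polynomial dimension $d\ge\nu^{12/23}$. The two plateaus come from different alternatives. On the first, the value of one covariate decides which other covariate matters. On the second, the interactions form a random graph of degree about $1/\rho$ on a hidden set of about $1/\rho^2$ covariates.
\end{remark}

\begin{remark}
The test (\ref{test}) requires $k$, $\gamma$ and $h$, and it searches over exponentially many subspaces. We make no claim about efficient computation. We also leave open the exact logarithmic factors and the rates against interactions of order three or more.
\end{remark}

\section{Proof of Theorem \ref{main}}

Below, $c$ is a constant depending only on $k,\gamma,\alpha,\psi$, which may increase from line to line. The integer $K$ is larger than such a constant, and $L=\log K$, $\lambda=\log d$, $\nu=nh$. We write $x\lesssim y$ for $x\le L^cy$, and $x\asymp y$ for $y/c\le x\le cy$. The letter $\zeta$ denotes independent uniform signs.

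We use three standard inequalities. First, vectors $z_i$ of a Hilbert space satisfy the Khintchine--Kahane inequality $(\sum\|z_i\|^2)^{1/2}\le\sqrt3\,E\|\sum\zeta_iz_i\|$. Second, let $\PP$ denote the mean of $n$ independent copies. If $\xi$ is a random vector of dimension at most $p$ with $|\xi|^2\le R$, then \citep[Theorem 5.1.1]{Tropp}
\begin{equation}\label{chernoff}
E\|\PP\xi\xi^\top\|_{op}\le2\|E\xi\xi^\top\|_{op}+n^{-1}R\log p .
\end{equation}
Third, for a square integrable real variable $U$ and $x,y>0$ (compare \citealp{BT}),
\begin{equation}\label{self}
P(\PP U-EU\ge x,\ \PP U^2+EU^2\le y)\le e^{-nx^2/(2y)} .
\end{equation}
Indeed, $e^{z-z^2/2}\le1+z+z^2/2$ gives $Ee^{sU-s^2U^2/2}\le e^{sEU+s^2EU^2/2}$, and one applies Markov's inequality with $s=x/y$.

Every $u\in\M_2$ has an orthogonal decomposition
\[
u(\x)=u_0+\sum_ju_j(x_j)+\sum_{i<j}u_{ij}(x_i,x_j),
\]
in which each component integrates to zero in each of its arguments. We set $u_{ji}(y,x)=u_{ij}(x,y)$. The oscillation of a function is its supremum minus its infimum, and $\osc_ju(\x)$ is the oscillation of $u$ when only $x_j$ varies.

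Let $\mathcal S_D$ be the space of functions on $[0,1]$ which are polynomials of degree less than $k$ on each of $D$ equal cells. Let $P_D$ be the orthogonal projection on $\mathcal S_D$. It acts cell by cell, with a kernel bounded by $cD$. Hence, by Taylor's formula,
\[
\|g-P_Dg\|_\infty\le c\min(D^{-k}\|g^{(k)}\|_\infty,\osc g).
\]
The next lemma draws the consequences of boundedness. Its first step adapts an argument of \citet{FHKL}.

\begin{lemma}\label{lem}
Let $u\in\M_2$, and let $\mu_1,\dots,\mu_d$ be signed measures on $[0,1]$ of total variation at most one. Then
\begin{gather*}
\text{(a)}\ \sum_j\|u_j\|_\infty\le16,\qquad
\text{(b)}\ \sum_j\sup_y\Big|\sum_{i\ne j}\int u_{ij}(x,y)\mu_i(dx)\Big|\le32,\\
\text{(c)}\ \|u-P_D^{\otimes d}u\|^2\le c\min(dD^{-2k},D^{-k}).
\end{gather*}
\end{lemma}

\begin{proof}
Fix $\x$ and $\mathbf y$. Replace each $x_j$ by $y_j$ independently with probability $s$, and let $\pi(s)$ be the mean of $u$ at the resulting point. This is a polynomial of degree at most two, bounded by one on $[0,1]$. Hence $|\pi'(0)|=|4\pi(1/2)-3\pi(0)-\pi(1)|\le8$. Now $\pi'(0)$ is the sum over $j$ of the increments of $u$ when $x_j$ alone is replaced by $y_j$. Choosing the $y_j$ to maximize these increments, and then to minimize them, we get
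\[
\sum_j\osc_ju(\x)\le16\qquad\text{for all }\x .
\]
Integrating against any product of probability measures $\pi_i$ gives
\[
\sum_j\osc\Big[u_j(\cdot)+\sum_{i\ne j}\int u_{ij}(x,\cdot)\pi_i(dx)\Big]\le16 .
\]
The functions in brackets have integral zero, so their uniform norms are at most their oscillations. Lebesgue measure gives (a). For (b), complete $\mu_i^+$ and $\mu_i^-$ to probability measures by adding multiples of Lebesgue measure, and subtract the two resulting brackets.

For (c), let $P_{D,j}$ be $P_D$ acting on $x_j$. These orthogonal projections commute, so
\[
\|u-P_D^{\otimes d}u\|^2\le\sum_j\|u-P_{D,j}u\|^2\le cD^{-k}\sum_j\int\min(D^{-k},\osc_ju).\qedhere
\]
\end{proof}

Call $\sqrt{pt\log(3p)}+t$ the \emph{cost} of a family $\mathcal V$. We say that families $\mathcal V_1,\dots,\mathcal V_s$ \emph{cover} $\M_2$ if every $u\in\M_2$ lies within $cK^{-1/2}$ of a sum $v_1+\dots+v_s$, where $v_l$ belongs to a member of $\mathcal V_l$ and $\|v_l\|\le\|u\|$. Set $\eps_K=K^{-1/2}L^{-2}$. We shall prove the five following statements.
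\begin{align}
&P\Big(\sup_{y\le\tau}|G_n(y)/G(y)-1|>K^{-1/2}\Big)\le12K/\nu;\label{km}\\
&\begin{array}{@{}l}\M_2\text{ is covered by at most four families of cost}\lesssim\Psi,\text{ and}\\
\M_1\text{ has a }cK^{-1/2}\text{-net }\mathcal N\subset\M_1\text{ with }\log\#\mathcal N\lesssim\Psi;\end{array}\label{cover}\\
&n^\star(cK^{-1/2})\lesssim K\Psi/h;\label{up}\\
&n^\star(\eps_K)\gtrsim K\min(\Psi_0,\Psi_1)/h;\label{low1}\\
&n^\star(\eps_K)\gtrsim K\Psi_2/h\quad\text{if }2K\le d\le e^K.\label{low2}
\end{align}
They imply the theorem. If $d<2K$ or $d>e^K$, then $\Psi_2\le c\Psi_1$. Hence (\ref{low1}) and (\ref{low2}) give $n^\star(\eps_K)\gtrsim K\Psi/h$ for every $d$. Moreover $n^\star$ is nonincreasing in $\eps$, and
\[
\Psi(K,d)\le\Psi(K',d)\le(K'/K)^3\,\Psi(K,d)\qquad\text{for }K\le K'.
\]
It then suffices to take $K\asymp\eps^{-2}$ in the upper bound and $K=\lfloor\eps^{-2}/\log^4(\eps^{-2})\rfloor$ in the lower bound.

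\step{km}
We use the martingale representation of \citet{Gill}. In the first part of the sample, let $R(y)=\#\{i:Z_i\ge y\}$, and put $\Lambda=-\log G$. The process $M(y)=\#\{i:Z_i\le y,\delta_i=0\}-\int_0^yR\,d\Lambda$ is a martingale with predictable variation $\int R\,d\Lambda$. For $y\le\tau$ with $R(y)>0$,
\[
1-\frac{G_n(y)}{G(y)}=\int_0^y\frac{G_n(s-)}{G(s)}\,\frac{dM(s)}{R(s)} .
\]
Let $\widetilde M(y)$ be this integral restricted to the predictable set where $G_n(s-)\le2G(s)$ and $R(s)\ge nH(s-)/2$. Since $H=FG$,
\[
E\widetilde M(\tau)^2\le\frac8{nF(\tau)}\int_0^\tau\frac{-dG}{G^2}\le\frac8\nu .
\]
The process $R(y+)/(nH(y))$ is also a martingale, with mean one and variance at most $1/\nu$ on $[0,\tau]$. By Doob's inequality, outside an event of probability $(8K+4)/\nu$, we have $|\widetilde M(y)|\le K^{-1/2}$ and $R(y)\ge nH(y-)/2$ on $[0,\tau]$. In that case the two integrals agree up to and including the time $\inf\{y:G_n(y)>2G(y)\}\wedge\tau$. At this time $G_n/G\le1+K^{-1/2}<2$, so by right continuity it equals $\tau$.

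\step{cover}
Let $D=\lceil\{K\min(d,K)\}^{1/(2k)}\rceil$ and $\widetilde u=P_D^{\otimes d}u$. The components of $\widetilde u$ are the projections of those of $u$, and $\|u-\widetilde u\|^2\le c/K$ by Lemma \ref{lem}(c).

\sub{Main effects}
Keep the $\min(d,K)$ indices $j$ with the largest $\|u_j\|$. By Lemma \ref{lem}(a), the others satisfy $\sum\|u_j\|^2\le c/K$. So the additive part of $u$ lies within $cK^{-1/2}$ of its projection on the span of the spaces $\mathcal S_D$ in the kept coordinates. These spans form a family $\mathcal V_1$, with $p\le cD\min(d,K)$ and $t\le c\lambda\min(d,K)$. Covering their unit balls at radius $K^{-1/2}$ yields a $cK^{-1/2}$-net $\mathcal N\subset\M_1$ with
\[
\log\#\mathcal N\lesssim\min(d,K)(\lambda+D).
\]

Suppose first that $d\le K$ or $\Psi=\Psi_0$. Then $d\le\Psi_0\le c\Psi\le cK^3\log d$, so that $\lambda\le cL$ and $\log\#\mathcal N\lesssim dD\le c\Psi$. The span of the spaces $\mathcal S_D\otimes\mathcal S_D$ over all pairs of coordinates contains $\widetilde u$. This single space covers $\M_2$, at cost $\lesssim dD\le c\Psi$.

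From now on, $d>K$ and $\Psi=\Psi_1+\Psi_2$. Then $D\asymp K^{1/k}$, and both $\log\#\mathcal N$ and the cost of $\mathcal V_1$ are $\lesssim\Psi_1$. All the families below satisfy $\log p\le cL$. Each $u_{ij}$ will be approximated by a function of $(x_i,x_j)$ which is centred in both arguments and has norm at most $\|u_{ij}\|$. Squared errors therefore add up over pairs, and the requirement $\|v_l\|\le\|u\|$ is met.

\sub{Interactions outside a core}
Set
\[
w_{ij}(x)=\|\widetilde u_{ij}(x,\cdot)\|,\qquad S_j(\x)=\Big(\sum_{i\ne j}w_{ij}(x_i)^2\Big)^{1/2},\qquad s_j=\int S_j .
\]
Apply Lemma \ref{lem}(b) with $\mu_i$ proportional to $\zeta_i$ times the kernel of $P_D$ at $x_i$. Since $P_D$ contracts $L^2$, we obtain $\sum_j\|\sum_{i\ne j}\zeta_i\widetilde u_{ij}(x_i,\cdot)\|\le c$. Averaging over the signs gives $\sum_jS_j\le c$, a form of Littlewood's mixed norm inequality. Hence there is a set $J$ of $\min(d,\lceil cK\rceil)$ coordinates, which we call the core, outside which $s_j\le1/(2K)$.

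Let $j\notin J$ and $b_{ij}=\int(1-e^{-K^2w_{ij}^2})$. Since $1-e^{-z^2}\le z$ for $z\ge0$,
\[
e^{-\sum_ib_{ij}}\ge\prod_{i\ne j}(1-b_{ij})=\int e^{-K^2S_j^2}\ge1-Ks_j\ge e^{-2Ks_j}.
\]
Using $\min(z,1)\le2(1-e^{-z})$, we deduce that
\begin{equation}\label{trunc}
\sum_{j\notin J}\sum_{i\ne j}\int\min(w_{ij}^2,K^{-2})\le\frac4K\sum_js_j\le\frac cK .
\end{equation}
On a cell $I$, the function $w_{ij}^2$ is a nonnegative polynomial of degree less than $2k$. It is thus at most $c$ times its mean $\omega_{ijI}$ over $I$. It follows that
\[
\int_I\min(w_{ij}^2,K^{-2})\ge(cD)^{-1}\min(\omega_{ijI},K^{-2}).
\]
Order each pair not contained in $J$ so that $j\notin J$, and keep the triple $(i,j,I)$ if $\omega_{ijI}>K^{-2}$. By (\ref{trunc}), at most $cKD$ triples are kept, and the others satisfy $\sum\int_Iw_{ij}^2\le c/K$.

Approximate $u_{ij}$ by restricting $\widetilde u_{ij}$ to the kept cells in $x_i$, and then centring in $x_i$. Centring is an orthogonal projection which fixes $\widetilde u_{ij}$, so the total squared error is at most $c/K$. Each kept triple contributes a space of dimension at most $k^2D$, which depends only on the triple. The sets of at most $cKD$ triples thus index a family $\mathcal V_2$ with $p\le cKD^2$ and $t\le cKD\lambda$. Its cost is $\lesssim KD^{3/2}\sqrt\lambda+KD\lambda\asymp\Psi_1$.

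\sub{Interactions inside the core}
Set
\[
a_{ij}=\int_0^1\Big(\sup_y|u_{ij}(x,y)|+\sup_y|\partial_x^ku_{ij}(x,y)|\Big)dx,\qquad\bar a_{ij}=a_{ij}+a_{ji}.
\]
For fixed $x_i$, the functions $u-\int u\,dx_i$ and $\partial^ku/\partial x_i^k$ are additive in the other coordinates, and are bounded by $2$ and $1$. The oscillation of an additive function is the sum of the oscillations of its terms, and here the nonconstant terms are centred. Hence $\sum_ja_{ij}\le6$, and the sum of the $\bar a_{ij}$ over the pairs in $J$ is at most $cK$.

Let $Q_0=P_1$ and $Q_r=P_{2^r}-P_{2^{r-1}}$ for $r\ge1$. We have $|Q_0g|\le c\int|g|$. For $r\ge1$, Taylor's formula gives $|Q_rg|\le c\,2^{-r(k-1)}\int_I|g^{(k)}|$ on each dyadic interval $I$ of length $2^{1-r}$. The $Q_r$ are also uniformly bounded on $L^\infty$. Therefore $z=(Q_r\otimes Q_{r'})u_{ij}$ satisfies $\int\sup_y|z|\,dx\le c\,2^{-rk}a_{ij}$, and symmetrically in the other argument. As in Gagliardo's proof of the Sobolev inequality,
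\[
\|z\|^2\le\int\sup_y|z|\,dx\ \int\sup_x|z|\,dy\le c\,2^{-(r+r')k}\,\bar a_{ij}^2 .
\]
For $N\ge1$, let $\mathcal H_N$ be the hyperbolic cross, that is, the sum of the ranges of the $Q_r\otimes Q_{r'}$ with $2^{r+r'}\le N$. Its dimension is at most $cN\log(2N)$. The squared distance from $u_{ij}$ to $\mathcal H_N$ is at most $c\,\bar a_{ij}^2N^{-k}\log(2N)$.

Now set $\Delta=\min(W/K,K)\ge1$ and $N=(K^2L/\Delta)^{1/k}$. Call a pair in $J$ \emph{light} if $\Delta\bar a_{ij}\le1$, and \emph{heavy} otherwise. Project $u_{ij}$ on $\mathcal H_{N\ell_{ij}}$, where $\ell_{ij}=\max(1,\lceil\Delta\bar a_{ij}\rceil)$. Since $\ell_{ij}^k\ge\Delta\bar a_{ij}$, the total squared error is at most
\[
cLN^{-k}\Delta^{-1}\sum\bar a_{ij}\le c/K.
\]

For the light pairs, we define $\mathcal V_3$ as follows. If $W=d$, it consists of one space, spanned by the $\mathcal H_N$ over all pairs. If $W<d$, it contains one space for each possible $J$, spanned by the $\mathcal H_N$ over the pairs in $J$. In both cases $pt\lesssim W^2N$ and $t\le cK\lambda$.

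For the heavy pairs, $\sum\ell_{ij}\le cK\Delta$. We index $\mathcal V_4$ by $J$ and by a multiset of at most $cK\Delta$ pairs in $J$. A pair of multiplicity $\ell\ge1$ contributes $\mathcal H_{N\ell}$. Then $p\lesssim K\Delta N$ and $t\lesssim K\lambda+K\Delta$. Here $K\Delta\le W$. Also $K^2\Delta\lambda\lesssim W^2$, because either $W^2=K^3\lambda$, or $W=d\le K^3$ and $\lambda\le3L$. So again $pt\lesssim W^2N$.

Both costs are therefore $\lesssim W\sqrt N+K\lambda$. If $\Delta=W/K$, then $W\sqrt N\lesssim\Psi_2$. Otherwise $\lambda\ge K$, so that $W\le K\lambda$ and $W\sqrt N\lesssim K^{1+1/(2k)}\lambda\le\Psi_1$. This proves (\ref{cover}).

\step{up}
Use the families and the net of (\ref{cover}). If $\nu\ge L^cK\Psi$, then $\nu/K$ exceeds every cost, and $12K/\nu+\#\mathcal N\,e^{-\nu/K}\le\alpha/2$. Condition on the first part of the sample, outside the event in (\ref{km}). By $(C.1$-$2)$, the function $m^\star(\x)=E(Y^\star\mid\X=\x)$ equals $E(\psi(Y)G(Y)/G_n(Y)\mid\X=\x)$. Since $G(\tau)\ge h$,
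\[
\|m^\star-m_\psi\|_\infty\le2K^{-1/2},\qquad|Y^\star|\le2/h,\qquad E(Y^{\star2}\mid\X)\le4/h .
\]

Under $H_0$, choose $g_0\in\mathcal N$ within $cK^{-1/2}$ of $m^\star$. Let $g\in\mathcal N$ be such that $\sqrt K\|g-g_0\|$ exceeds a large constant. The variable $U=(Y^\star-g(\X))^2-(Y^\star-g_0(\X))^2$ satisfies
\[
EU\ge\gamma\|g-g_0\|^2/2,\qquad|U|\le c/h,\qquad EU^2\le c\|g-g_0\|^2/h .
\]
Bernstein's inequality gives $P(\PP_2U\le0)\le e^{-\nu/K}$. Under $H_0$, we may thus also assume that $\|\widehat m-m^\star\|\le cK^{-1/2}$.

Condition now on the second part as well. For a given $V$, the vector $\theta=E\xi$ consists of the coordinates of the projection on $V$ of $(m^\star-\widehat m)f\,\mathbb I_{\{|\phi|^2\le Kp\}}$. Moreover,
\begin{equation}\label{mom}
\|E\xi\xi^\top\|_{op}\le\frac ch\le\frac{cn}{Kt},\qquad|\xi|^2\le\frac{9Kp}{h^2}.
\end{equation}
Since $\nu^2\ge K^2pt\log p$, (\ref{chernoff}) gives $E\|\PP_3\xi\xi^\top\|_{op}\le cn/(Kt)$. By Markov's inequality, we can fix $A$ so that, for any given $V$, the last two conditions in (\ref{test}) hold with probability at least $1-\alpha/4$.

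\sub{Level}
Under $H_0$, $|\theta|^2\le c/K$ for every $V$. Write
\[
T_V=|\theta|^2+\langle\theta,\PP_3\xi-\theta\rangle+\langle\widehat\theta,\PP_4\xi-\theta\rangle .
\]
If $B$ is large and (\ref{test}) holds, then the second term exceeds $B/(2K)$, or the third exceeds $B|\widehat\theta|\sqrt{t/\nu}$. In the first case, apply (\ref{self}) with $U=\langle\theta,\xi\rangle$ and $y=cAn/(K^2t)$. In the second, apply it conditionally on $\widehat\theta$, with $U=\langle\widehat\theta,\xi\rangle$ and $y=cA|\widehat\theta|^2/h$. These values of $y$ are allowed by (\ref{test}) and (\ref{mom}). So $V$ causes a rejection with probability at most $2\exp(-B^2t/(cA))$. Each family has fewer than $e^t$ members, and we fix $B$ so that the total is at most $\alpha/2$.

\sub{Power}
Under $H_1(\eps)$, the function $u=(m_\psi-\widehat m)/2$ belongs to $\M_2$, and $\|u\|\ge\eps/2$. With the $v_l$ given by the covering,
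\[
\sum_l\int uv_lf\ge\gamma\|u\|^2-cK^{-1/2}\|u\| .
\]
Hence the projection of $uf$ on some $V$ has norm at least $\gamma\|u\|/4-cK^{-1/2}$. The set $\{|\phi|^2>Kp\}$ has measure at most $1/K$, and $uf$ is bounded. For this $V$, it follows that $|\theta|\ge\gamma\eps/4-cK^{-1/2}$. By (\ref{mom}) and the bound on the cost, $ET_V=|\theta|^2$ and
\[
\operatorname{Var}T_V\le c\Big(\frac{|\theta|^2}\nu+\frac p{\nu^2}\Big)\le c\Big(\frac{|\theta|^2}K+\frac1{K^2}\Big),\qquad
E|\widehat\theta|\sqrt{\frac t\nu}\le\frac{|\theta|}{\sqrt K}+\frac cK .
\]
If $\eps\sqrt K$ is a large enough constant, the inequalities of Chebyshev and Markov show that the first condition in (\ref{test}) holds with probability at least $1-\alpha/4$. This proves (\ref{up}).

\step{low1}
We use the second moment method of \citet{Ing}. Take $f=1$ and a continuous $G$ equal to $2h$ on $[y_0,\tau]$. Let $u\in\M_2$ be orthogonal to $\M_{add}$. Given $\X$, let $Y=y_0$ with probability $(1+u(\X))/2$, and $Y=\tau+1$ otherwise. Then $H(\tau)=h$ and $m_\psi=\psi(y_0)(1+u)/2$, so all our conditions hold. The case $u=0$ belongs to $H_0$.

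The likelihood ratio of one observation with respect to this case is $1$ if $Z<y_0$, and $1\pm u(\X)$ otherwise. The product of the ratios for $u$ and $u'$ has null expectation $1+2h\langle u,u'\rangle$. Suppose that a random function $u$, orthogonal to $\M_{add}$, and an independent copy $u'$ satisfy
\begin{equation}\label{prior}
P\big(u\in\M_2,\ \|u\|\ge(cL\sqrt K)^{-1}\big)\ge0.9,\qquad Ee^{2\nu\langle u,u'\rangle}\le1.5 .
\end{equation}
Condition $u$ on the first event. We obtain a mixture of laws from $H_1(\eps_K)$, whose $\chi^2$ divergence from the null law is at most $1.5/0.81-1<1$. The total variation distance is less than $1/2$, so no test has both errors at most $1/4$. Thus (\ref{prior}) implies $n^\star(\eps_K)>\lfloor\nu/h\rfloor$.

Fix a nonzero smooth function $\varphi$, supported in $(0,1)$, with $\int\varphi=0$, $|\varphi|\le1$ and $|\varphi^{(k)}|\le1$. Given an integer $D$, let $\varphi_s(x)=\varphi(Dx-s+1)$ for $1\le s\le D$. Both our priors have the form
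\begin{equation}\label{form}
u(\x)=\frac aL\sum_{(i,j,s,s')\in\mathcal T}\zeta_{ijss'}\,\varphi_s(x_i)\varphi_{s'}(x_j).
\end{equation}
Here $\mathcal T$ is random and independent of the signs, and $i$ and $j$ range over two fixed disjoint sets of coordinates. The terms are orthogonal to each other and to $\M_{add}$. With $\kappa=\int\varphi^2$ and $\eta=\nu a^2/D^2$,
\begin{equation}\label{overlap}
\|u\|^2=\frac{\kappa^2a^2\,\#\mathcal T}{L^2D^2},\qquad
Ee^{2\nu\langle u,u'\rangle}\le E(\cosh\eta)^{\#(\mathcal T\cap\mathcal T')},\qquad
\cosh\eta\le e^{\min(\eta,\eta^2)} .
\end{equation}

The first prior is a sum of smooth versions of the decision trees with random leaves of \citet{EIS}. Let $K_0=\min(K,\lfloor d/2\rfloor)$, $a=(KK_0)^{-1/2}$ and $D=\lfloor a^{-1/k}\rfloor\le K$. Let $q\ge1$ be an integer with $2qK_0\le d$. Form $K_0$ groups of $q$ coordinates, and arrange $qK_0$ other coordinates in $q$ rows of length $K_0$. For each group $l$, make the following independent uniform choices:
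\begin{itemize}
\item a coordinate $i_l$ in the group;
\item one candidate coordinate in each row;
\item for each $s\le D$, one of these $q$ candidates, called $j_{ls}$.
\end{itemize}
Let $\mathcal T$ consist of all the $(i_l,j_{ls},s,s')$.

Then $\|u\|^2=\kappa^2/(KL^2)$. At any point, each group contributes at most one nonzero term, so $|u|\le aK_0\le1$. Since $aD^k\le1$, the derivative bounds hold provided that no coordinate $j_{ls}$ is a candidate for more than $L$ groups. For given $(l,s)$, the number of other such groups is $\mathrm{Bin}(K_0-1,1/K_0)$. The proviso thus fails with probability at most $K^2/\lfloor L\rfloor!$, which tends to zero. The first half of (\ref{prior}) follows.

Set $\beta=D\min(\eta,\eta^2)$ and $z=D(e^\beta-1)/q^2$. The groups contribute independently to $\mathcal T\cap\mathcal T'$. A group contributes only if $i_l=i_l'$, which has probability $1/q$. The number $U$ of rows where its two candidates agree is $\mathrm{Bin}(q,1/K_0)$. Given $U$, the number of $s$ with $j_{ls}=j'_{ls}$ is $\mathrm{Bin}(D,U/q^2)$, and each such $s$ contributes $D$ elements. Therefore
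\[
Ee^{2\nu\langle u,u'\rangle}\le\Big(1+\frac{Ee^{zU}-1}q\Big)^{K_0}
\le\exp\Big\{\frac{K_0}q\Big(\exp\Big[\frac q{K_0}(e^z-1)\Big]-1\Big)\Big\}.
\]
This is at most $e^{4z}<1.5$ as soon as $z\max(1,q/K_0)\le1/10$.

If $d<K^8$, take $q=\min(\lfloor d/(2K_0)\rfloor,\lfloor\sqrt D\rfloor)\le K_0$ and $\eta=q/(5D)$. Then $\beta=q^2/(25D)\le1/25$ and $z\le2/25$. Since $\lambda\le8L$, this choice corresponds to
\[
\nu=KK_0qD/5\gtrsim K\min(\Psi_0,K^{1+3/(2k)})\gtrsim K\min(\Psi_0,\Psi_1).
\]
If $d\ge K^8$, take $q=\lfloor d/(2K)\rfloor$ and $\eta=\max\{\lambda/(2D),\sqrt{\lambda/(2D)}\}$. Then $\beta=\lambda/2$ and $zq\le4K^2/\sqrt d\le1/10$. This choice corresponds to $\nu=\eta D^2K^2\asymp K\Psi_1$, and (\ref{low1}) is proved.

\step{low2}
The second prior is a smooth analogue of the one introduced by \citet{CW} for the detection of sparse matrices. Let $W'=\min(d,K^{3/2})$ if $d<K^8$, and $W'=\sqrt{K^3\lambda}$ otherwise. Then $W'\gtrsim W$, and $\Delta=W'/K$ lies in $[1,K]$. Set
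\[
a=\frac1{K\sqrt\Delta},\qquad D=\lfloor(K^2/\Delta)^{1/(2k)}\rfloor\le K,\qquad q=\Big\lfloor\frac d{2K}\Big\rfloor\ge\frac d{4K} .
\]
Form $K$ left groups and $K$ right groups of $q$ coordinates, and select one coordinate uniformly in each. Join each selected left coordinate to each selected right one, independently, with probability $\Delta/K$. In (\ref{form}), let $\mathcal T$ consist of all the $(i,j,s,s')$ such that $(i,j)$ is an edge.

With probability tending to one, the number of edges lies between $K\Delta/2$ and $2K\Delta$. Then $\|u\|^2\ge\kappa^2/(2KL^2)$ by (\ref{overlap}). Some degree exceeds $L\Delta$ with probability at most $2K(e/L)^L$, which tends to zero. When none does, the pure derivatives of order $k$ are bounded by $aD^k\Delta\le1$.

To bound $u$ itself, fix the cell of each selected coordinate. Then $u$ is a bilinear form in $2K$ numbers belonging to $[-1,1]$, so its modulus is largest at a choice of signs. Given the graph, $L\|u\|_\infty/a$ is therefore at most the largest modulus of $(2D)^{2K}$ sums, each of at most $2K\Delta$ independent signs. By Hoeffding's inequality, $\|u\|_\infty>1$ with conditional probability at most $2(2K)^{2K}e^{-KL^2/4}$, which tends to zero. The first half of (\ref{prior}) follows.

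Take $\nu=KW'D/20\gtrsim K\Psi_2$, so that $\beta:=D^2\eta^2=1/400$. Let $U_1$ and $U_2$ count the left and right groups in which the two copies select the same coordinate. They are independent $\mathrm{Bin}(K,1/q)$ variables. Given these, the number of common edges is $\mathrm{Bin}(U_1U_2,\Delta^2/K^2)$. Set $z=2\beta\Delta^2/K^2$ and $y=e^{zK}-1$. By convexity, $e^{zU_1}-1\le yU_1/K$. If $y\le q$, (\ref{overlap}) thus gives
\[
Ee^{2\nu\langle u,u'\rangle}\le Ee^{zU_1U_2}\le E\exp\Big\{\frac Kq(e^{zU_1}-1)\Big\}\le Ee^{yU_1/q}\le e^{2Ky/q^2}.
\]
If $d<K^8$, then $\Delta^2\le K$ and $\Delta\le4q$. Hence $y\le4\beta\Delta^2/K\le1$ and $2Ky/q^2\le128\beta=0.32$. If $d\ge K^8$, then $\Delta^2=K\lambda$. Hence $y\le\sqrt d\le q$ and $2Ky/q^2\le32K^3d^{-3/2}\le0.32$. Since $e^{0.32}<1.5$, (\ref{prior}) holds in both cases. This proves (\ref{low2}) and completes the proof of Theorem \ref{main}.\qed

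\begin{remark}\label{rem_est}
Testing is polynomially easier than estimation here. Let $d\ge2K$, and use the last construction with $\Delta=K$ and $q=1$. It involves $M\asymp K^{2+1/k}$ signs, and at least $90\%$ of the sign vectors give elements of $\M_2$. A greedy packing selects $0.9\,e^{M/8}$ of these at mutual Hamming distance at least $M/4$. The corresponding laws have Kullback divergence at most $2\nu/K$ from the null law. By Fano's lemma, estimating $m_\psi$ within $\eps_K$ requires $\nu\ge K^{3+1/k}/c$. For polynomial $d$, testing only requires $\nu$ of order $\max(K^{2+3/(2k)},K^{5/2+3/(4k)})$, up to logarithms.
\end{remark}

\end{document}
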